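# What the Average Degree of Variable Interaction Certifies

Claude

*Autonomous unpublished manuscript*

## Abstract

The average degree of variable interaction $D$ summarizes the Shapley-GAM decomposition of a model in one number. We ask whether a small $D$ guarantees that the model is close to a Generalized Additive Model (GAM) of low order, however many features there are. For models that output probabilities, there is a sharp threshold: $D\le 2$ gives such a guarantee for every data distribution, and no larger bound does. For models that output labels, the answer depends on the features. If they are independent and binary, every bound on $D$ gives a guarantee. On fair bits, it even forces the classifier to depend on boundedly many features, which extends the Nisan–Szegedy junta theorem from the maximal degree to an average degree. The required order of the GAM is linear in $D$ for biased bits, at least exponential for fair bits, and unbounded for continuous features.

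## 1 INTRODUCTION

Bordt and von Luxburg (2023) show that the Shapley Values of a model come from a decomposition $f=\sum_S f_S$, which they call the Shapley-GAM. To compare models, they introduce the average degree of variable interaction $D$. This is the mean size of $S$ when each component is weighted by $\mathbb E|f_S|$. It is tempting to read a small $D$ as saying that a low-order GAM could replace the model. We investigate when this reading is correct.

**The difficulty is cancellation.** By Markov's inequality, high-order components carry a small *fraction* of the total mass $M=\sum_S\mathbb E|f_S|$. But $M$ can be huge even if $0\le f\le1$, because the components can cancel. A small fraction of $M$ may then account for much of the prediction. The question is whether a model can hide its high-order interactions behind many low-order terms that nearly cancel.

**Probabilities can hide interactions exactly when $D>2$.** For $D\le2$, we prove an error bound that holds for arbitrarily dependent features and for both observational and interventional SHAP. Above 2, there are counterexamples on independent fair bits.

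**Labels are more rigid.** Our main results show that for classifiers of independent binary or sparse features, $M$ is bounded by a function of $D$ alone. The table lists the order of a GAM that suffices for mean absolute error $\varepsilon<1/4$. From the second row on, the features are independent.

| Output | Features | Worst-case order |
|---|---|---|
| probability, $D\le2$ | arbitrary | $O(1/\varepsilon)$ |
| probability, $D\le2+\eta$ | fair bits | unbounded |
| label | bits, any marginals | between $4^D/64$ and $2^{O(7^D)}/\varepsilon$ |
| label | one value has probability $\ge\frac12+\delta$ | at most $2^{O_\delta(D)}/\varepsilon$ |
| label | bits with bias $\ge\delta$ | $O_\delta(D+\log\frac1\varepsilon)$, tight in $D$ |
| label, $D\le 4+\eta$ | uniform on $[0,1)$ | unbounded |

Here $\eta>0$ is arbitrary. All proofs are in the Appendix.

## 2 RELATED WORK

**Shapley Values and GAMs.** The statistic $D$ is equation (13) of Bordt and von Luxburg (2023), who study it empirically. Hiabu et al. (2023) and Enouen and Liu (2025) also connect SHAP with additive decompositions. Günther et al. (2026) relate the scatter in SHAP dependence plots to closeness to a GAM without interactions. We know of no earlier approximation guarantee in terms of $D$.

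**Mean Dimension.** Weighting the components by their variances gives the mean dimension (Owen, 2003; Hahn et al., 2022). For independent features, the variances of the components of a $[0,1]$-valued model sum to at most one. Markov's inequality then gives a guarantee at once, and the problem studied here does not arise.

**Boolean Functions.** On fair bits, $M$ is the spectral norm (O'Donnell, 2014). Nisan and Szegedy (1994) proved that a Boolean function of degree $n$ depends on at most $n2^{n-1}$ variables, and Chiarelli et al. (2020) improved this to $O(2^n)$. Under a bound on the variance-weighted average degree, one gets only approximate juntas (Friedgut, 1998; see Hatami, 2012, for general product spaces). Green and Sanders (2008) and Shpilka et al. (2017) describe Boolean functions of small spectral norm, and Knop et al. (2021) describe those with few non-zero Möbius coefficients. These works assume the kind of smallness that we need to derive.

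**Products of Polynomials.** Enflo (1987) proved lower bounds for the $\ell^1$ norm of a product of polynomials that do not depend on the number of variables; see also Beauzamy et al. (1990). This is a key tool for us. We prove the case that we need with an explicit constant.

## 3 BACKGROUND AND NOTATION

Let $X\sim\mathcal D$ be a data point with $d$ features. All functions are measurable. A **score** takes values in $[0,1]$, and a **classifier** takes values in $\{0,1\}$. A **bit** is a feature that takes two values, each with positive probability. It is **fair** if both have probability $1/2$.

### 3.1 The Shapley-GAM

A value function $v(x,S)$ is subset-compliant if it depends only on $x_S$ and satisfies $v(x,[d])=f(x)$. The components of its Shapley-GAM are
$$f_S(x_S)=\sum_{L\subset S}(-1)^{|S|-|L|}v(x,L),$$
so that $v(x,A)=\sum_{S\subset A}f_S(x_S)$. Unless stated otherwise, we use interventional SHAP, $v(x,S)=\mathbb E_{z\sim\mathcal D}f(x_S,z_{-S})$. For independent features, this agrees with observational SHAP, and the $f_S$ are the orthogonal functional ANOVA components.

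A GAM of order $n$ is a sum of functions of at most $n$ features each. An example is the truncation $f^{\le n}=\sum_{|S|\le n}f_S$. The **distance** between $f$ and $G$ is $\mathbb E|f-G|$.

### 3.2 The Average Degree

**Definition 1 (Mass and Average Degree).** *For a model with $M>0$, let*
$$L_k=\sum_{|S|=k}\mathbb E|f_S|,\qquad M=\sum_k L_k,\qquad D=\frac1M\sum_k kL_k .$$

Markov's inequality gives
$$\mathbb E|f-f^{\le n}|\le\sum_{k>n}L_k\le\frac{DM}{n+1}.\tag{1}$$
The Shapley Values are $\Phi_i=\sum_{S\ni i}f_S/|S|$ (Bordt and von Luxburg, 2023, Theorem 6). Hence the middle term of (1) also bounds the expected $\ell^1$ change in the explanation when all components of order above $n$ are dropped.

## 4 SCORES: A THRESHOLD AT TWO

We begin with the most general setting.

**Theorem 2 (Sharp Threshold for Scores).**

*(a) Let $\mathcal D$ be any distribution, and let $v$ be any subset-compliant value function with values in $[0,1]$. If $D\le2$, then for all $n\ge2$,*
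$$\mathbb E|f-f^{\le n}|\le\sum_{k>n}L_k\le\frac{16}{n-1}.$$

*(b) For all $\eta>0$ and $n\ge1$, there is a score on independent fair bits with $D\le2+\eta$ that has distance at least $1/4$ from every GAM of order $n$.*

To bring the average down to 2, a model must balance its high-order interactions with main effects and the constant term. A bounded model cannot have enough of these. Pairwise terms, in contrast, can have arbitrarily large mass while their sum stays bounded. They can pull $D$ arbitrarily close to 2, whatever else the model does.

## 5 FROM THE AVERAGE DEGREE TO GAMS FOR CLASSIFIERS

We now show that for labels, the guarantee can extend to every value of $D$.

### 5.1 Binary Features

**Theorem 3 (Classifiers of Independent Bits).** *There is an absolute constant $C$ such that the following hold.*

*(a) Every classifier of independent bits, with arbitrary marginals, satisfies $M\le2^{C\cdot7^D}$. Hence $\mathbb E|f-f^{\le n}|\le\varepsilon$ once $n\ge D\,2^{C\cdot7^D}/\varepsilon$.*

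*(b) If the bits are fair, the classifier depends on at most $2D\,2^{C\cdot7^D}$ features.*

*(c) For every $D_0\ge3$, there is a classifier of independent fair bits with $D\le D_0$ that has distance at least $1/4$ from every GAM of order less than $4^{D_0}/64$.*

Part (b) is an exact statement: all other features are irrelevant at every input. Since $D$ is at most the degree of $f$, it contains the qualitative Nisan–Szegedy theorem. It also covers functions whose degree is exponentially larger than $D$, such as those in part (c). The analogous statement for the mean dimension is false, as the AND of many bits shows.

For intuition, note that a classifier satisfies $f^2=f$. If $M$ is large, the products of components in $f^2$ must cancel almost completely. Enflo's inequality forbids this for formal polynomials that are concentrated at low degrees. Multiplication on the cube differs from formal multiplication only when two components share a feature. A small $D$ implies that most sharing is caused by a few features, and the proof removes these by fixing their values.

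### 5.2 Sparse Features

Many features have a default value, as with word counts or zero-inflated measurements. For these we obtain the correct growth of $M$. The non-default values can have any distribution.

**Theorem 4 (Features with a Default Value).** *For every $\delta\in(0,1/2)$, there is a constant $C_\delta$ with the following property. If the features are independent and each takes some value with probability at least $1/2+\delta$, then every classifier satisfies*
$$M\le C_\delta^{\,D}.$$
*Exponential growth in $D$ is necessary.*

Here the mechanism is arithmetic. The Shapley-GAM that uses the default values as a baseline has integer components, and a non-zero integer cannot be small. Analytic continuation transfers the resulting bound from the baseline to the data distribution.

For bits, we can also improve on inequality (1).

**Theorem 5 (Linear Order for Biased Bits).** *In the setting of Theorem 4, assume that all features are bits, and let $\rho=(1+4\delta^2/3)^{1/3}$. Then every classifier satisfies*
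$$\mathbb E(f-f^{\le n})^2\le \rho^{-n}\,C_\delta^{\,2D/3}.$$
*Hence order $O_\delta(D+\log(1/\varepsilon))$ suffices for distance $\varepsilon$. For fixed $\delta$ and $\varepsilon<1/2$, the order of the truncation must in general grow linearly in $D$.*

Thus, for biased bits, $D$ is the order of an approximating GAM up to a constant factor. By Theorem 3(c), this fails exponentially for fair bits.

## 6 DO CONTINUOUS FEATURES BEHAVE IN THE SAME WAY?

They do not. Continuous features can supply the randomness that is needed to round a score to a label, and the rounding affects only a single component of the Shapley-GAM.

**Theorem 6 (No Guarantee for Continuous Features).** *For all $\eta>0$ and $n\ge1$, there is a classifier of independent uniform features on $[0,1)$ with $D\le4+\eta$ that has distance at least $1/4$ from every GAM of order $n$.*

## 7 DISCUSSION

Our results indicate how to read the average degree in practice. For predicted probabilities, $D\le2$ is a guarantee without any assumption on the data. A larger value should be reported together with $M$, so that (1) can be applied. For labels on independent binary or sparse features, $D$ alone suffices in principle, although our constants are large.

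Several questions remain open. For fair bits, our upper bound is doubly exponential and our lower bound is only exponential. We expect the lower bound to be closer to the truth. We have not settled categorical features without a default value, such as uniform features with three levels. Theorems 3 to 5 also rely on independence. Finally, for classifiers of independent continuous features, we only locate the threshold between 2 and 4.

---

## A Proof of Theorem 2

We code fair bits as $\pm1$ and write $\chi_S$ for the product of the bits in $S$. On fair bits, $f_S=\hat f(S)\chi_S$, and so $\mathbb E|f_S|=|\hat f(S)|$.

**Part (a).** We control the main effects through a univariate polynomial, a standard device (compare Bačkurs and Bavarian, 2014). Fix $x$ and write $w_S=f_S(x_S)$. For $A\subset[d]$, let
$$\varphi_A(t)=\sum_{S\subset A}t^{|S|}w_S.$$
For $t\in[0,1]$, this is the mean of $v(x,\cdot)$ on a random subset of $A$ that keeps each element with probability $t$. It therefore lies in $[0,1]$. In the combination
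$$4\varphi_A(\tfrac14)-\varphi_A(\tfrac12)=3w_\emptyset+\frac12\sum_{i\in A}w_i+\sum_{S\subset A,\,|S|\ge3}\big(4^{1-|S|}-2^{-|S|}\big)w_S,$$
the left side lies in $[-1,4]$, and the coefficients in the last sum have absolute value at most $1/8$.

Apply this to $A=\{i:w_i>0\}$ and to its complement, and subtract. We get
$$\frac12\sum_i|w_i|\le5+\frac18\sum_{|S|\ge3}|w_S|.$$
Let $R=\sum_{k\ge3}(k-2)L_k$. Taking expectations gives $L_1\le10+R/4$. The condition $D\le2$ says that $R\le2L_0+L_1$, and we have $L_0\le1$. Hence $R\le12+R/4$, that is, $R\le16$. Finally, $\sum_{k>n}L_k\le R/(n-1)$.

**Part (b).** Let $|T|=n+1$, and let $G$ be a GAM of order $n$. Every component of $G$ ignores some bit in $T$, so $G\chi_T$ sums to zero over the $2^{n+1}$ ways of flipping these bits. Consequently, for every bounded $f$,
$$\mathbb E|f-G|\ge|\mathbb E f\chi_T|.\tag{2}$$

Let $m$ be a power of two, and let $U$ be an orthogonal $m\times m$ matrix with entries $\pm m^{-1/2}$. For $k\ge2$ blocks $b^1,\dots,b^k\in\{\pm1\}^m$, consider the Forrelation polynomial (Aaronson and Ambainis, 2018)
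$$g_k=\frac1m\,(b^1)^\top U\,\mathrm{diag}(b^2)\,U\cdots\mathrm{diag}(b^{k-1})\,U\,b^k ,$$
which has $k-1$ factors $U$. By orthogonality, $|g_k|\le1$. It has $m^k$ monomials, each of degree $k$ and with a coefficient of absolute value $m^{-(k+1)/2}$. Its mass is therefore $m^{(k-1)/2}$.

Take $T$ to consist of $n+1$ further bits, and define the score
$$s_k=\frac12+\frac{g_k+\chi_T}{4}.\tag{3}$$
Its average degree is
$$\frac{k\,m^{(k-1)/2}+n+1}{m^{(k-1)/2}+3},$$
which tends to $k$ as $m\to\infty$. Since $\mathbb Es_k\chi_T=1/4$, the claim follows from (2) with $k=2$. ∎

## B Proof of Theorem 3

### B.1 Squares of Homogeneous Polynomials

For a formal real polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. Put $\lambda_j=2^{-5j2^j}$. The existence of some dimension-free constant in the next lemma is due to Enflo (1987).

**Lemma 7.** *If $P$ is homogeneous of degree $j\ge1$, then $\|P^2\|\ge\lambda_j\|P\|^2$.*

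*Proof.* Assume $\|P\|=1$, and let $\eta=\|P^2\|$. Write $P=\sum_{u\in[d]^j}A(u)y_{u_1}\cdots y_{u_j}$ with $A$ symmetric, so that $\sum|A(u)|=1$. The symmetric tensor of $P^2$ is
$$B(u)=\binom{2j}{j}^{-1}\sum_{I\subset[2j],\,|I|=j}A(u_I)A(u_{I^c}),$$
and $\sum|B(u)|=\eta$.

An *$m$-test* is a product $\sigma_1(u_{J_1})\cdots\sigma_m(u_{J_m})$, where the non-empty blocks $J_b$ partition the positions of $u$ and the $\sigma_b$ take values in $[-1,1]$. Let $\theta_m$ be the maximum of $|\langle A,\sigma\rangle|$ over all $m$-tests $\sigma$, and put $\theta_{j+1}=0$. Then $\theta_1=1$, and merging blocks shows that $\theta_m$ is non-increasing. We claim that
$$\theta_m^2\le11^j(\eta+\theta_{m+1})\qquad(1\le m\le j).\tag{4}$$

Fix a maximizing $m$-test, with factors $\sigma_b$ and block sizes $a_b$. For a multi-index $\alpha\in\mathbb Z_{\ge0}^m$, let $\sigma^\alpha$ be the test that places $\alpha_b$ copies of each $\sigma_b$ on disjoint blocks. Put $c_\alpha=\langle A,\sigma^\alpha\rangle$ if $|\alpha|=m$ and $\alpha\cdot a=j$, and put $c_\alpha=0$ otherwise. By symmetry, the placement of the blocks does not matter.

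Let $|\gamma|=2m$ and $\gamma\cdot a=2j$. Expand $\binom{2j}{j}\langle B,\sigma^\gamma\rangle$ as a sum over $I$. There are two cases.

- Suppose that $I$ meets more than $m$ blocks. For fixed $u_{I^c}$, the function $\sigma^\gamma$ is a test in $u_I$ with more than $m$ blocks, times a constant in $[-1,1]$. Summing against $|A(u_{I^c})|$ bounds the absolute value of the term by $\theta_{m+1}$. The same holds if $I^c$ meets more than $m$ blocks.
- Otherwise, $I$ is a union of exactly $m$ blocks, because $I$ and $I^c$ together meet all $2m$. The term then equals $c_\alpha c_{\gamma-\alpha}$, where $\alpha$ counts the blocks of each type in $I$. Each $\alpha$ with $|\alpha|=m$ and $\alpha\cdot a=j$ arises $\binom\gamma\alpha$ times.

It follows that
$$\Big|\sum_\alpha\binom\gamma\alpha c_\alpha c_{\gamma-\alpha}\Big|\le4^j(\eta+\theta_{m+1}).$$
For all other $\gamma$, the sum on the left vanishes.

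This sum is $\gamma!$ times the coefficient of $t^\gamma$ in $\pi^2$, where $\pi(t)=\sum_\alpha c_\alpha t^\alpha/\alpha!$. The coefficient of $t_1\cdots t_m$ in $\pi$ is $\pm\theta_m$. Cauchy's estimate on the complex unit torus gives
$$\theta_m^2\le\max|\pi|^2\le4^j(\eta+\theta_{m+1})\sum_{|\gamma|=2m}\frac1{\gamma!}.$$
The last sum equals $m^{2m}/(2m)!\le e^m$. Since $4e<11$, this proves (4).

Now let $K=2\cdot11^j\le2^{5j}$, and suppose that $\eta<\lambda_j\le K^{-2^j}$. If $m\le j$ and $\theta_m\ge K^{1-2^{m-1}}$, then (4) gives
$$\theta_{m+1}\ge2K^{1-2^m}-\eta\ge K^{1-2^m}.$$
Starting from $\theta_1=1$, we arrive at $\theta_{j+1}>0$, a contradiction. ∎

### B.2 A Power Saving on the Fair Cube

**Proposition 8.** *Let $g:\{\pm1\}^d\to\{0,1\}$ and $W=W(g)=\sum_S(1+|S|)|\hat g(S)|$. For all $k\ge0$,*
$$\sum_{|S|\le k}|\hat g(S)|\le12\,\lambda_k^{-1/2}\,W^{1-3^{-k}}.$$

*Proof.* Assume $g\neq0$. A *restriction* of $g$ is obtained by fixing some of its variables, possibly none. Put $\mu_i(h)=\sum_{S\ni i}|\hat h(S)|$. By the triangle inequality, fixing variables increases neither $W(h)$ nor any $\mu_i(h)$. Define
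$$\Lambda_j=\frac1W\max_{h}\sum_{|S|\le j}|\hat h(S)|,$$
where $h$ ranges over the restrictions of $g$. Then $1/W=\Lambda_0\le\Lambda_j\le1$.

Let $j\ge1$ and $\beta=\Lambda_{j-1}$. Consider a restriction $h$ with $\sum_{|S|=j}|\hat h(S)|=\varepsilon W>0$. We will bound $\varepsilon$ in terms of $\beta$.

*Removing the heavy variables.* For each $i$, the coefficients $\hat h(S)$ with $S\ni i$ and $|S|=j$ are the degree-$(j-1)$ coefficients of $(h|_{y_i=1}-h|_{y_i=-1})/2$. Their mass is thus at most $\beta W$.

Put $\tau=2\beta/\varepsilon$ and $H=\{i:\mu_i(h)>\tau W\}$. Since $\sum_i\mu_i(h)\le W$, we have $|H|\le1/\tau$. So the sets of size $j$ that meet $H$ carry mass at most $\beta W/\tau=\varepsilon W/2$.

Averaging $h$ over the variables in $H$ deletes exactly the coefficients of the sets that meet $H$. By the triangle inequality, some way of fixing these variables gives a restriction $u$ with mass at least $\varepsilon W/2$ at degree $j$. Moreover, $\mu_i(u)\le\tau W$ for all $i$, and hence
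$$\sum_{S\cap T\ne\emptyset}|\hat u(S)\hat u(T)|\le\sum_i\mu_i(u)^2\le\tau W^2.\tag{5}$$

*Squaring.* Let $P$ be the formal multilinear polynomial of $u$, with homogeneous parts $P_a$. Since $u^2=u$, reducing $P^2$ by the rules $y_i^2=1$ gives $P$. This reduction affects only the products counted in (5). Therefore $\|P^2\|\le W+2\tau W^2$.

The part of $P^2$ of degree $2j$ is $P_j^2+2\sum_{a<j}P_aP_{2j-a}$, and the second term has norm at most $2\beta W^2$. Lemma 7 now yields
$$\frac{\lambda_j\varepsilon^2}{4}\le\frac1W+2\tau+2\beta\le\frac{7\beta}{\varepsilon}.$$

Thus $\varepsilon^3\le28\beta/\lambda_j$, and
$$\Lambda_j\le\beta+(28\beta/\lambda_j)^{1/3}\le5(\Lambda_{j-1}/\lambda_j)^{1/3}.$$
Iterating, and using $\lambda_j\ge\lambda_k$ for $j\le k$, gives $\Lambda_k\le(5\lambda_k^{-1/3})^{3/2}W^{-3^{-k}}$. ∎

### B.3 Part (a)

Code the bits as $\{0,1\}$ with $p_i=\mathbb P(X_i=1)\le1/2$, and put $q_i=1-p_i$. Then
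$$f_S=w_S\prod_{i\in S}\frac{x_i-p_i}{2p_iq_i},\qquad\mathbb E|f_S|=|w_S|.$$
Let $m=\lceil D\rceil$. By Markov's inequality, the orders $0,\dots,m$ carry mass at least $M/(m+1)$. Fix $k\le m$ with $L_k\ge M/(m+1)^2$.

Passing from a biased cube to random fair subcubes is a familiar technique (see Dinur et al., 2017). We choose the probabilities so that the expected mass does not increase. Let $s=(m+1)^{-3}$. Independently for each $i$, substitute
$$x_i=\begin{cases}0&\text{with probability }q_i,\\ 1&\text{with probability }p_i(1-s),\\ (1+y_i)/2&\text{with probability }p_is.\end{cases}$$
This turns $f$ into a random classifier $g$ of $y\in\{\pm1\}^d$.

The factor $(x_i-p_i)/(2p_iq_i)$ becomes $a_i+b_iy_i$, where the pairs $(a_i,b_i)$ are independent. The three cases give
$$\mathbb E(|a_i|+|b_i|)=\frac{q_ip_i+p_i(1-s)q_i+p_isq_i}{2p_iq_i}=1,\qquad\mathbb Eb_i=-\mathbb Ea_i=\sigma_i,$$
where $\sigma_i=s/(4q_i)\in[s/4,s/2]$. The first identity implies $\mathbb EW(g)\le(1+D)M$. The second implies
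$$\mathbb E\hat g(A)=\prod_{i\in A}\sigma_i\sum_{T\cap A=\emptyset}w_{A\cup T}\prod_{i\in T}(-\sigma_i).$$

We separate the term $T=\emptyset$ and use $\binom{k+t}{t}\le(m+1)^t$ to obtain
$$\mathbb E\sum_{|A|=k}|\hat g(A)|\ge\Big(\frac s4\Big)^k\Big(L_k-\sum_{t\ge1}\binom{k+t}{t}\Big(\frac s2\Big)^tL_{k+t}\Big)\ge\Big(\frac s4\Big)^k\frac{M}{2(m+1)^2}.$$
By Proposition 8 and Jensen's inequality, the left side is at most $12\lambda_k^{-1/2}(m+1)M^{1-3^{-k}}$. Therefore
$$M^{3^{-k}}\le24\,(m+1)^3\big(4(m+1)^3\big)^k\,2^{5k2^{k-1}}.$$
Since $k\le m$, this gives $\log_2M\le O((m+1)6^m)=O(7^D)$. The error bound follows from (1). ∎

### B.4 Parts (b) and (c)

If $f$ depends on the fair bit $i$, then $(f|_{y_i=1}-f|_{y_i=-1})/2$ takes the value $\pm1/2$ somewhere. Hence $\mu_i(f)\ge1/2$. As $\sum_i\mu_i(f)=DM$, part (b) follows from (a).

For (c), let $k=\lfloor2D_0\rfloor-5$, so that $2^k\ge4^{D_0}/64$. The address function
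$$h(x,y)=\sum_{a\in\{\pm1\}^k}y_a\prod_{i=1}^k\frac{1+a_ix_i}{2}$$
takes values in $\{\pm1\}$, has mass $2^k$, and has average degree $k/2+1$. With one further bit $z$ and a set $T$ of $2^k$ further bits, define the classifier
$$f=\frac12+\frac{(1+z)h+(1-z)\chi_T}{4}.$$
Its average degree is
$$\frac{2^k(k+3)/2+2^k+1/2}{2^k+2}\le\frac{k+5}{2}\le D_0.$$
Since $\mathbb Ef\chi_T=1/4$, inequality (2) completes the proof. ∎

## C Proof of Theorem 4

Let $o_i$ be the default value of feature $i$. Let $O_i$ be the operator that sets $x_i=o_i$, and let $E_i$ be the operator that integrates out $x_i$. Operators for different features commute, and
$$f_R=\prod_{i\in R}(I-E_i)\prod_{i\notin R}E_i\,f.$$
For $\zeta\in\mathbb C$, define
$$Q_S(\zeta)=\prod_{i\in S}(I-O_i)\prod_{i\notin S}\big((1-\zeta)O_i+\zeta E_i\big)f.$$
We write $\|\cdot\|_1$ for the norm of $L^1(\mathcal D)$, and put $r=\delta/4$ and $s=r^2/16$.

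**Step 1: A bound on a disc.** Let $h$ be real with $E_ih=0$. For fixed values of the other features, the positive and negative parts of $h$ have equal means. Hence $(1/2+\delta)|O_ih|\le E_i|h|/2$. With $\kappa=1/(1+2\delta)$, this gives
$$\|O_ih\|_1\le\kappa\|h\|_1,\qquad\|(I-O_i)h\|_1\le2\|h\|_1.$$

The contribution of $f_R$ to $Q_S(\zeta)$ vanishes unless $S\subset R$. In that case it equals
$$(1-\zeta)^{|R\setminus S|}\prod_{i\in S}(I-O_i)\prod_{i\in R\setminus S}O_i\,f_R.$$
We apply the two bounds one feature at a time. For $|\zeta-1|\le1+\delta$, we have $2r+\kappa|1-\zeta|\le1$, and so
$$\sum_Sr^{|S|}\|Q_S(\zeta)\|_1\le\sum_R\big(2r+\kappa|1-\zeta|\big)^{|R|}\|f_R\|_1\le M.\tag{6}$$

**Step 2: A better bound on a segment.** The functions $h_S=Q_S(0)$ are alternating sums of values of $f$, so they are integer-valued. By (6), the function $A=\sum_Sr^{|S|}|h_S|$ satisfies $\mathbb EA\le M$.

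Fix $x$ and a real number $\zeta\in J=[r^2/8,r^2/4]$, and put
$$P_S=\sum_{T\cap S=\emptyset}\zeta^{|T|}h_{S\cup T}(x),\qquad B_S=\sum_{T\cap S=\emptyset}(r/2)^{|T|}|h_{S\cup T}(x)|.$$
Then $\sum_S(r/2)^{|S|}B_S=A(x)$. Integers satisfy $|h|\le h^2$, and $\zeta\le(r/2)^2$. Therefore
$$|P_S|\le B_S^2.\tag{7}$$

For $b\in\{0,1\}^d$, replace $x_i$ by $o_i$ whenever $b_i=0$. The value of $f$ at the resulting point is
$$\sum_Sh_S(x)\prod_{i\in S}b_i=\sum_SP_S\prod_{i\in S}(b_i-\zeta).$$
Parseval's identity for independent Bernoulli$(\zeta)$ variables $b_i$ gives $\sum_S(\zeta(1-\zeta))^{|S|}P_S^2\le1$.

By (7), $|P_S|\le B_S^{2/3}(P_S^2)^{1/3}$. Since $s\le\min\{r/2,\zeta(1-\zeta)\}$, Hölder's inequality yields
$$\sum_Ss^{|S|}|P_S|\le\Big(\sum_S(r/2)^{|S|}B_S\Big)^{2/3}\Big(\sum_S(\zeta(1-\zeta))^{|S|}P_S^2\Big)^{1/3}\le A(x)^{2/3}.$$

As a function of $x$, we have $P_S=\prod_{i\in S}(I-O_i)\prod_{i\notin S}((1-\zeta)O_i+\zeta I)f$. Integrating out the features outside $S$ gives $Q_S(\zeta)$. By Jensen's inequality,
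$$F(\zeta):=\sum_Ss^{|S|}\|Q_S(\zeta)\|_1\le M^{2/3}\qquad(\zeta\in J).$$

**Step 3: Continuation.** The function $F$ is the norm of a polynomial with values in a complex Banach space, so $\log F$ is subharmonic. We use the two-constants theorem (Ransford, 1995, Section 4.3): if a subharmonic function is at most $a$ on a disc and at most $b$ on a segment inside it, then at a point off the segment it is at most $(1-\omega)a+\omega b$. Here $\omega\in(0,1)$ is the harmonic measure of the segment in the slit disc, seen from that point.

Take the disc $|\zeta-1|<1+\delta$, the segment $J$ and the point $1$. Then $\omega$ depends only on $\delta$, and Steps 1 and 2 give $F(1)\le M^{1-\omega/3}$.

Since $(I-E_i)O_i=0$, we have $f_S=\prod_{i\in S}(I-E_i)Q_S(1)$, and so $\|f_S\|_1\le2^{|S|}\|Q_S(1)\|_1$. By convexity of $k\mapsto(s/2)^k$,
$$M(s/2)^D\le\sum_k(s/2)^kL_k\le F(1)\le M^{1-\omega/3}.$$
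This proves the bound with $C_\delta=(2/s)^{3/\omega}$.

**Sharpness.** Take $d$ independent Bernoulli$(p)$ bits with $p=1/2-\delta$. Let $f=(1+\chi)/2$, where
$$\chi=\prod_i(1-2x_i)=\prod_i\big(2\delta-2(x_i-p)\big).\tag{8}$$
Then $D\le d$ and $M\ge\frac12(1+2\delta-4\delta^2)^d$. The base exceeds one because $\delta<1/2$. ∎

## D Proof of Theorem 5

Code the bits as $\{0,1\}$ and write $f_S=c_S\prod_{i\in S}(x_i-p_i)$. Let $\nu_i=p_i(1-p_i)\le1/4-\delta^2$. Then
$$\mathbb E|f_S|=|c_S|\prod_{i\in S}2\nu_i,\qquad\mathbb Ef_S^2=c_S^2\prod_{i\in S}\nu_i.$$

For a single bit and real numbers $a,c$,
$$\mathbb E\big(a+c(X-p)\big)^4=a^4+\nu\big[6a^2c^2+4ac^3(1-2p)+c^4(1-3\nu)\big].$$
Minimizing the bracket over $a$, and using $(1-2p)^2=1-4\nu$, shows that it is at least $c^4(1-\nu)/3$. We apply this to one feature with the others held fixed, and then inductively to the coefficient functions $a$ and $c$. The result is
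$$\sum_Sc_S^4\prod_{i\in S}\frac{\nu_i(1-\nu_i)}3\le\mathbb Ef^4\le1.$$

Hölder's inequality, with exponents $3/2$ and $3$, combines this with $M=\sum_S|c_S|\prod_{i\in S}2\nu_i$ to give
$$\sum_Sc_S^2\prod_{i\in S}\nu_i\Big(\frac{4(1-\nu_i)}3\Big)^{1/3}\le M^{2/3}.$$
Since $4(1-\nu_i)/3\ge\rho^3$, we obtain $\sum_S\rho^{|S|}\mathbb Ef_S^2\le M^{2/3}$. Orthogonality and Theorem 4 now give the stated bound.

For the lower bound, consider the example (8) again, and let $\nu=p(1-p)$. The squared norms of the components of $\chi$, summed within each order, form the Binomial$(d,4\nu)$ distribution. Hence $\mathbb E(\chi^{\le n})^2\to0$ as $d\to\infty$, uniformly in $n\le2\nu d$. For these $n$,
$$\mathbb E|f-f^{\le n}|\ge\tfrac12\big(1-\mathbb E|\chi^{\le n}|\big)=\tfrac12-o(1),$$
while $D\le d$. ∎

## E Proof of Theorem 6

Let $d=4m+n+1$, where $m$ is a power of two. Split each feature into a sign $b_i$, which records whether $x_i<1/2$, and the number $a_i=2x_i\bmod1$. The signs are fair, the $a_i$ are uniform on $[0,1)$, and all of them are independent. With the score $s_4$ from (3), define
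$$f(x)=\mathbf 1\Big\{\Big(\sum_ia_i\Big)\bmod1<s_4(b)\Big\}.$$

If at least one feature is drawn afresh, then the sum modulo one is uniform and independent of all signs. Hence $f$ and $s_4$ have the same value function on every $S\ne[d]$. Their Shapley-GAMs therefore agree except in the component of order $d$. For $s_4$ this component is zero. For $f$ it is $f-s_4$, which has mass at most one.

The components of order four have mass $m^{3/2}/4$, and $d=o(m^{3/2})$. It follows that $D\to4$ as $m\to\infty$.

Finally, flipping $b_i$ while keeping $a_i$ fixed changes only feature $i$ and preserves the distribution. So (2) applies, with $\chi_T=\prod_{i\in T}b_i$. As $\mathbb Ef\chi_T=\mathbb Es_4\chi_T=1/4$, the theorem follows. ∎
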